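\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Noise-Free Data-Driven LQR: One Random Input and $2m+2$ Integration Intervals Suffice for All Controllable Systems with $m$ Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integral reinforcement learning (IRL) solves the continuous-time LQR problem from integrals of quadratic state-input terms. For $n$ states and $m$ inputs, its standard rank condition needs $n(n+1)/2+mn$ integration intervals and is checked after the experiment. We show that, for noise-free data and controllable systems, $2m+2$ intervals suffice and success can be guaranteed in advance. Let the input be a nondegenerate Gaussian signal, such as a Brownian path. With probability one, this single signal makes the linear data equations of $2m+2$ consecutive intervals determine every controllable system with $m$ inputs, of every order and from every initial state. After one linear completion step, known data-driven LQR methods apply. The threshold is exact for these random inputs: with $2m+1$ intervals, the equations leave the optimal gain of some first-order system undetermined with positive probability. No input at all gives the guarantee with fewer than $m+2$ intervals, or with fewer than $2m$ if $m$ is a power of two.
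\end{abstract}

\begin{IEEEkeywords}
Linear quadratic regulator (LQR), data-driven control, integral reinforcement learning, experiment design, sample complexity
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{ata-driven} controllers are computed from an experiment that has to be planned before the system is known. A design method should therefore come with inputs that produce sufficient data, whichever system is encountered. In behavioral system theory, persistently exciting inputs play this role for all controllable systems and all initial states \cite{Willems,Shakouri}. Integral reinforcement learning (IRL) records quadratic functions of the trajectory, to which this linear theory does not directly apply. This article gives such a guarantee for IRL data, with a number of integration intervals that does not depend on the order of the system.

\subsubsection*{Literature Review}
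We concentrate on the continuous-time linear quadratic regulator (LQR) with $n$ states and $m$ inputs. Building on the on-policy scheme of \cite{Vrabie}, off-policy policy iteration (PI) and value iteration were developed in \cite{Jiang} and \cite{Bian}. Both extract one scalar equation from each interval and need at least $n(n+1)/2+mn$ intervals. The critic-free PI of Wu, Zhu, and Su \cite{Wu} eliminates the value matrix from the regression. Its weaker rank condition still needs at least $mn$ intervals and is tested on the recorded data. Excitation conditions for polynomial regressors are studied in \cite{Karg}.

The closed-loop (CL) parameterization \cite{DePersis} uses data that are linear in the trajectory. For controllable systems and nonpathological interval lengths, its rank condition can be enforced in advance by persistently exciting inputs, which takes $(m+1)n+m$ intervals \cite{Lopez}. Other continuous-time representations \cite{Schmitz,Wakaiki} rely on functionals of the trajectory that differ from the IRL integrals.

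The closest work is that of Gie{\ss}ler, Th\"ommes, and Hohmann \cite{Giessler}. They treat both parameterizations together and show that PI, convex programs, and gradient flows yield the optimal gain under the respective rank conditions. They also state the matrix identity \eqref{eq:data} used below and observe that it identifies the system under the IRL rank condition. Their comparison \cite[Sec.~III-C]{Giessler} names two drawbacks of IRL: the number of intervals is quadratic in $n$, and no condition on the input was known to secure the rank condition beforehand.

Universality of generic experiments is a classical theme in nonlinear identification \cite{Sussmann,Sontag}, and we borrow from it the principle of comparing a codimension with a number of parameters. The bound in \cite{Sontag} grows with the number of parameters. A bound independent of $n$ requires a closer study of the quadratic data.

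\subsection{Contributions}
For noise-free data, we obtain the following results.
\begin{enumerate}
\item We replace the IRL rank condition of \cite{Giessler} by a weaker condition, under which IRL data can be completed to CL data and the LQR problem can be solved (Theorem~\ref{th:complete}).
\item We prove that almost every Gaussian input enforces this condition with $2m+2$ intervals, simultaneously for all controllable systems of all orders and all initial states (Theorem~\ref{th:main}). This is the main result.
\item We prove that $2m+2$ cannot be lowered in this statement. We also give lower bounds that hold for every input. If $m$ is a power of two, they show that no design saves more than two intervals (Theorem~\ref{th:lower}).
\end{enumerate}
Table~\ref{tab:comp} relates these results to earlier conditions.

\begin{table}[t]
\centering
\caption{Least number of intervals required by each condition}
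\label{tab:comp}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{llcl}
\toprule
Data & Condition & Intervals & Status\\
\midrule
CL & rank \cite{Giessler} & $n+m$ & tested on data\\
CL & excitation \cite{Lopez} & $(m+1)n+m$ & ensured by input\\
IRL & rank \cite{Jiang,Giessler} & $\frac{n(n+1)}{2}+mn$ & tested on data\\
IRL & projected rank \cite{Wu} & $\geq mn$ & tested on data\\
IRL & Theorem~\ref{th:main} & $2m+2$ & ensured by input (a.s.)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper Organization}
Section~\ref{sec:prelim} collects known results, and Section~\ref{sec:param} completes IRL data to CL data. Section~\ref{sec:univ} proves the main theorem and Section~\ref{sec:lower} the lower bounds. Sections~\ref{sec:disc} and~\ref{sec:concl} contain a discussion and the conclusion.

\subsection{Notation}
We write $\mathbb{S}^n$ for the real symmetric matrices, $M^\dagger$ for the pseudoinverse, and $\|\cdot\|$ for the Euclidean, Frobenius, or $L^2$ norm. A matrix is \emph{skew} if $M^\top=-M$. Transposition never includes complex conjugation. The symbol $\partial$ denotes the time derivative in the sense of distributions.

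\section{Preliminaries}\label{sec:prelim}
\subsection{Linear Quadratic Regulator}
Consider
\begin{equation}
\dot x=Ax+Bu,\qquad x(0)=x_0,\label{eq:sys}
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$, and $\Theta=[A\;\,B]$. The cost is $\int_0^\infty(x^\top Qx+u^\top Ru)\,dt$ with $Q\succeq0$ and $R\succ0$.

\begin{assumption}\label{as:lqr}
The pair $(A,B)$ is stabilizable and $(A,\sqrt Q)$ is detectable.
\end{assumption}

The optimal input is then $u=-K^*x$ with the stabilizing gain $K^*=R^{-1}B^\top P^*$, where $P^*$ is the unique positive semidefinite solution of
\begin{equation}
A^\top P+PA-PBR^{-1}B^\top P+Q=0.\label{eq:care}
\end{equation}

\subsection{Integral Reinforcement Learning Data}
Fix $\delta>0$, and let $t_i=i\delta$ and $\mathcal I_i=[t_{i-1},t_i]$ for $i=1,\dots,T$. Inputs belong to $L^2=L^2([0,T\delta];\R^m)$. The IRL data are
\begin{gather*}
D_i=x(t_i)x(t_i)^\top-x(t_{i-1})x(t_{i-1})^\top,\\
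Z_i=\begin{bmatrix}X_i\\U_i\end{bmatrix}=\int_{\mathcal I_i}\begin{bmatrix}x\\u\end{bmatrix}x^\top dt .
\end{gather*}
In \cite{Giessler}, $D_i$, $X_i$, and $U_i^\top$ are called $r_{\Delta x}$, $r_{xx}$, and $r_{xu}$. Each $Z_i$ lies in the space $\mathcal Z$ of matrices $Z=\left[\begin{smallmatrix}X\\U\end{smallmatrix}\right]$ with $X\in\mathbb S^n$ and $U\in\R^{m\times n}$. Integrating the derivative of $xx^\top$ gives
\begin{equation}
D_i=\Lambda(Z_i),\qquad \Lambda(Z):=\Theta Z+Z^\top\Theta^\top.\label{eq:data}
\end{equation}
The IRL rank condition \cite[Assumption~3]{Giessler} reads
\begin{equation}
\operatorname{span}\{Z_1,\dots,Z_T\}=\mathcal Z.\label{eq:rank}
\end{equation}

\subsection{Closed-loop Parameterization}
We call three matrices $\bar X,\tilde X,\tilde U$ \emph{CL data} if
\begin{equation}
\bar X=A\tilde X+B\tilde U,\qquad \rank\begin{bmatrix}\tilde X\\ \tilde U\end{bmatrix}=n+m.\label{eq:cl}
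\end{equation}
Let $\mathcal G$ be the set of all $G$ such that $\tilde XG=I$ and $\bar XG$ is Hurwitz. Each $G\in\mathcal G$ represents the gain $K=-\tilde UG$, with $\bar XG=A-BK$. Define $P_G$ and $Y_G$ by
\begin{align*}
(\bar XG)^\top P_G+P_G\bar XG+Q+G^\top\tilde U^\top R\tilde UG&=0,\\
\bar XGY_G+Y_G(\bar XG)^\top+I&=0.
\end{align*}
The proofs of the following results use the data only through \eqref{eq:cl}. The convex program originates in \cite{Lopez2}.

\begin{theorem}[{\cite[Secs.~IV-A, VI-A, VII-A]{Giessler}}]\label{th:cl}
Let Assumption~\ref{as:lqr} and \eqref{eq:cl} hold.
\begin{enumerate}
\item Let $G_0\in\mathcal G$, and let $G_{k+1}$ be the minimum-norm minimizer of $\tr(G^\top\tilde U^\top R\tilde UG+2P_{G_k}\bar XG)$ subject to $\tilde XG=I$. Then $G_k\in\mathcal G$ and $-\tilde UG_k\to K^*$.
\item The matrix $P^*$ is the maximizer of $\tr P$ subject to $P\succeq0$ and $\tilde X^\top P\bar X+\bar X^\top P\tilde X+\tilde X^\top Q\tilde X+\tilde U^\top R\tilde U\succeq0$.
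\item For $G(0)\in\mathcal G$, the solution of
\[
\dot G=-2(I-\tilde X^\dagger\tilde X)(\tilde U^\top R\tilde UG+\bar X^\top P_G)Y_G
\]
remains in $\mathcal G$, and $-\tilde UG(t)\to K^*$.
\end{enumerate}
\end{theorem}

\subsection{Dimension of Algebraic and Semialgebraic Sets}
We use the following standard facts, see \cite[Ch.~2]{BCR}, \cite[Ch.~4]{Dries}, and \cite[Ch.~I]{Hartshorne}.
\begin{itemize}
\item[(D1)] A semialgebraic set of dimension $k$ is a finite union of smooth submanifolds of dimension at most $k$. Its projections have dimension at most $k$. It is not covered by countably many semialgebraic sets of smaller dimension.
\item[(D2)] For a semialgebraic map, the set of points whose fiber has dimension $k$ is semialgebraic. If this set has dimension $l$, then its preimage has dimension $k+l$.
\item[(D3)] If $r$ polynomials have a common zero on an irreducible complex variety of dimension $k$, then their zero set on it has dimension at least $k-r$. The real points of a complex algebraic set of dimension $k$ have real dimension at most $k$.
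\end{itemize}

\section{From IRL Data to Closed-loop Data}\label{sec:param}
The systems that satisfy \eqref{eq:data} for given data form the affine space $\Theta+\mathcal N$, where
\begin{equation}
\mathcal N=\{\Xi\in\R^{n\times(n+m)}\mid \Xi Z_i\text{ is skew for all }i\}.\label{eq:N}
\end{equation}

\begin{definition}
The data are \emph{informative} if $\mathcal N=\{0\}$.
\end{definition}

This is informativity for identification in the sense of \cite{Waarde}, applied to \eqref{eq:data}.

\begin{lemma}
Condition \eqref{eq:rank} implies that the data are informative.
\end{lemma}
\begin{proof}
Let $[S\;\,C]\in\mathcal N$. By \eqref{eq:rank}, $SX+CU$ is skew for all $X\in\mathbb S^n$ and all $U$. Taking $X=0$ and $U=C^\top$ gives $C=0$. Next, $Svv^\top$ is skew and has rank at most one for every $v$. It therefore vanishes, so $S=0$.
\end{proof}

Put $\tilde X=[X_1\,\cdots\,X_T]$, $\tilde U=[U_1\,\cdots\,U_T]$, and $\tilde Z=[Z_1\,\cdots\,Z_T]$.

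\begin{theorem}\label{th:complete}
If the data are informative, then the linear equations
\begin{equation}
\bar X_i+\bar X_i^\top=D_i\ \ (1\le i\le T),\qquad \bar X(I-\tilde Z^\dagger\tilde Z)=0\label{eq:complete}
\end{equation}
have a unique solution $\bar X=[\bar X_1\,\cdots\,\bar X_T]$, and $\bar X,\tilde X,\tilde U$ are CL data.
\end{theorem}
\begin{proof}
The last equation holds if and only if $\bar X=\Theta'\tilde Z$ for some $\Theta'$. The others then say that $\Theta'-\Theta\in\mathcal N$. Hence $\Theta\tilde Z$ is the only solution. If $\ell^\top\tilde Z=0$, then $v\ell^\top\in\mathcal N$ for every $v\in\R^n$, so $\ell=0$. This proves \eqref{eq:cl}.
\end{proof}

Each IRL interval thus supplies $n$ columns of CL data. Only the skew parts of the blocks $\bar X_i$ are not measured.

\section{Universal Inputs}\label{sec:univ}
\subsection{Main Result}
\begin{definition}
An input $u\in L^2$ is \emph{universal} if its data are informative for every $n\ge1$, every controllable pair $(A,B)\in\R^{n\times n}\times\R^{n\times m}$, and every $x_0\in\R^n$.
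\end{definition}

We consider random inputs
\begin{equation}
u=\sum_{j=1}^\infty\gamma_j\varphi_j,\label{eq:random}
\end{equation}
where the $\gamma_j$ are independent standard normal variables, the functions $\varphi_j$ have dense span in $L^2$, and $\sum_j\|\varphi_j\|^2<\infty$. The series converges in $L^2$ almost surely, and it gives positive probability to every nonempty open set. Examples are Brownian motion and smooth random Fourier series that contain all harmonics.

\begin{theorem}\label{th:main}
Let $m\ge1$, $\delta>0$, and $T\ge2m+2$. Then the input \eqref{eq:random} is universal with probability one.
\end{theorem}

The exceptional null set does not depend on the system. The system and its initial state may even be chosen after the input is known. Theorems~\ref{th:cl}--\ref{th:main} combine as follows.

\begin{corollary}
Let $T=2m+2$. Almost every realization of \eqref{eq:random} has the following property. For every controllable system \eqref{eq:sys}, every $x_0$, and all weights satisfying Assumption~\ref{as:lqr}, the three statements of Theorem~\ref{th:cl} hold for the data completed by \eqref{eq:complete}.
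\end{corollary}

For $n\ge2$, we have $2m+2<n(n+1)/2+mn$, so \eqref{eq:rank} fails for these data. For the dimensions $n=4$ and $m=2$ simulated in \cite{Giessler}, $6$ intervals replace $18$.

Throughout this section, $(A,B)$ is controllable and
\[
d=n(m+1).
\]
Up to similarity, a system and its initial state have $d$ parameters. We show that the input can move the data in every direction compatible with \eqref{eq:data}, and that uninformative data have codimension greater than $d$.

\subsection{Attainable Data}
The map $\Lambda:\mathcal Z\to\mathbb S^n$ is onto. Indeed, a matrix $P\in\mathbb S^n$ orthogonal to its image satisfies $PB=0$ and $PA=-A^\top P$. Then $PA^kB=0$ for all $k$, so $P=0$. Hence $\dim\ker\Lambda=mn$. Fix a right inverse $\Lambda^+$.

On an interval that starts in the state $\eta$, the final state $\xi$ and the data matrix $Z$ belong to
\begin{equation}
\mathcal V(\eta)=\{(\xi,Z)\in\R^n\times\mathcal Z\mid\Lambda(Z)=\xi\xi^\top-\eta\eta^\top\}.
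\end{equation}
This is a manifold of dimension $d$. Its points are uniquely given by $\xi\in\R^n$ and $Z=Z^0+\Lambda^+(\xi\xi^\top-\eta\eta^\top)$ with $Z^0\in\ker\Lambda$.

We call $u$ \emph{rich} if there is no nonzero polynomial vector $p\in\R[s]^m$ such that $p(\partial)^\top u=0$ on the interior of some $\mathcal I_i$. This is excitation of all orders on each interval, cf.\ \cite{Rapisarda}.

\begin{lemma}\label{lem:rich}
The input \eqref{eq:random} is rich with probability one. If $u$ is rich, then for every $i$ and every fixed $x(t_{i-1})$, we have $X_i\succ0$, and the derivative of $u|_{\mathcal I_i}\mapsto(x(t_i),Z_i)$ at $u$ has rank $d$.
\end{lemma}

The proof is deferred to the Appendix.

\subsection{Test Families of Exponential Trajectories}
A \emph{mode} is a pair $(s,g)\in\R\times\R^m$ such that $s$ is not an eigenvalue of $A$. We associate with it
\[
y=(sI-A)^{-1}Bg,\qquad w=\begin{bmatrix}y\\g\end{bmatrix},
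\]
so that $\Theta w=sy$. A property of finitely many modes is \emph{generic} if it holds outside the zero set of a nonzero polynomial. By controllability, no hyperplane contains all vectors $y$. Thus $y$ generically avoids any given proper subspace.

A family of $N\ge n$ modes $(s_k,g_k)$ is \emph{admissible} if the $s_k$ are positive and distinct and any $n$ of the $y_k$ are linearly independent. Admissible families form a nonempty open set, so they can be chosen to have finitely many further generic properties. For such a family and $c\in\C^N$, define
\begin{equation}
\xi(c)=\sum_k c_ky_k,\qquad Z(c)=\sum_{k,l}\frac{c_kc_l}{s_k+s_l}\,w_ky_l^\top.\label{eq:test}
\end{equation}
Then $Z(c)$ lies in the complexification $\mathcal Z_\C$ of $\mathcal Z$, and $\Lambda(Z(c))=\xi(c)\xi(c)^\top$.

\begin{lemma}\label{lem:test}
Let $e\in\{0,1\}$, and let $\mathcal W\subseteq\mathcal Z_\C\times\C^e$ be defined by homogeneous polynomials. Suppose that, for some admissible family of $N$ modes, $(Z(c),0)\in\mathcal W$ implies $c=0$. Then, for every $\eta\in\R^n$, the set
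\[
\{(\xi,Z)\in\mathcal V(\eta)\mid(Z,\mu)\in\mathcal W\text{ for some }\mu\in\R^e\}
\]
has dimension at most $d+e-N$.
\end{lemma}
\begin{proof}
Use complex coordinates $z=(\xi,Z^0,\mu,\tau)\in\C^{d+e+1}$, with $Z^0$ in the complexified kernel of $\Lambda$, and put $Z=Z^0+\Lambda^+(\xi\xi^\top-\tau\eta\eta^\top)$. The algebraic set defined by $(Z,\mu)\in\mathcal W$ is invariant under
\[
z\mapsto(\rho\xi,\rho^2Z^0,\rho^2\mu,\rho^2\tau),\qquad\rho\in\C\setminus\{0\}.
\]
This group is connected, so it preserves each irreducible component $\mathcal Y$. Letting $\rho\to0$ gives $0\in\mathcal Y$.

Let $\phi(c)=(\xi(c),Z(c)-\Lambda^+(\xi(c)\xi(c)^\top),0,0)$. By hypothesis, the $d+e+1$ polynomial equations $z=\phi(c)$ have the single solution $(0,0)$ in $\mathcal Y\times\C^N$. By (D3), $\dim\mathcal Y\le d+e+1-N$. The slice $\tau=1$ misses the origin, so it is a proper algebraic subset of $\mathcal Y$ and has dimension at most $d+e-N$. Taking real points and projecting proves the claim.
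\end{proof}

For a set $J$ of modes with linearly independent $y_k$, let $V_J=[y_k]_{k\in J}$ and define
\[
\Pi_J=V_JV_J^\dagger,\qquad F_J=[g_k]_{k\in J}V_J^\dagger.
\]
Thus $\Pi_J$ is a real orthogonal projector, $F_J\Pi_J=F_J$, and $F_Jy_k=g_k$ for $k\in J$. For empty $J$, both matrices are zero. For $Z=\left[\begin{smallmatrix}X\\U\end{smallmatrix}\right]\in\mathcal Z_\C$, we write
\[
\Psi_\lambda=(\lambda I-X)^{-1}.
\]

\begin{lemma}\label{lem:limit}
Let the family be admissible, $Z=Z(c)$, and $J=\{k\mid c_k\ne0\}$. If $1\le|J|\le n$, then $\rank X=|J|$, $U=F_JX$, and
\begin{equation}
\lim_{\lambda\to0}\lambda\Psi_\lambda=I-\Pi_J,\qquad\lim_{\lambda\to0}X\Psi_\lambda=-\Pi_J.\label{eq:limit}
\end{equation}
If $|J|=n+1$, then $\rank X\ge n-1$.
\end{lemma}
\begin{proof}
The matrix $[1/(s_k+s_l)]$ is the Gram matrix of the functions $e^{-s_kt}$ on $[0,\infty)$, so it is positive definite. Hence $M=[c_kc_l/(s_k+s_l)]_{k,l\in J}$ is invertible. With $V_J=[y_k]_{k\in J}$, we have $X=V_JMV_J^\top$ and $U=[g_k]_{k\in J}MV_J^\top$.

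If $|J|\le n$, this gives $U=F_JX$. Moreover, $X$ vanishes on $\ker\Pi_J$ and is invertible on the image of $\Pi_J$, because $XV_J=V_J(MV_J^\top V_J)$. Together with $X\Psi_\lambda=\lambda\Psi_\lambda-I$, this proves \eqref{eq:limit}. If $|J|=n+1$, Sylvester's rank inequality gives $\rank X\ge2n-(n+1)$.
\end{proof}

For $1\le k\le n$, let $\mathcal F_k$ be the span of the matrices $F_J$, taken over all sets of $k$ modes with linearly independent vectors $y$. Put
\[
\mathcal C_k=\{C\in\R^{n\times m}\mid\tr(CF)=0\text{ for all }F\in\mathcal F_k\}.
\]
Since $F_J$ is rational in the modes, $C\notin\mathcal C_k$ implies that $\tr(CF_J)\neq0$ generically for $|J|=k$.

\begin{lemma}\label{lem:C}
The following statements hold.
\begin{enumerate}
\item $\mathcal C_n=\{0\}$, and $\dim\mathcal C_k\le mn-n+1$ for all $k$.
\item Let $\Xi=[S\;\,C]\ne0$, where $S$ is skew and $C\in\mathcal C_k$ for some $k$. If $1\le|J|\le n-1$, then generically
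\begin{equation}
L_J:=(I-\Pi_J)(S+CF_J)\Pi_J\ne0.\label{eq:L}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
1) Suppose that $A+BF$ has $n$ distinct real eigenvalues $s_j$, none of which is an eigenvalue of $A$. Its eigenvectors $y_j$ belong to the modes $(s_j,Fy_j)$, and $F=F_J$ for these modes. By pole placement, such $F$ form a nonempty open set. Hence $\mathcal C_n=\{0\}$.

It remains to prove $\dim\mathcal F_k\ge n-1$. Fix a set $J'$ of $k-1$ modes with independent $y_j$. Adding a mode $(s,g)$ with $\hat y=(I-\Pi_{J'})y\ne0$ gives
\[
F_J=F_{J'}+\hat g\hat y^\top/\|\hat y\|^2,\qquad\hat g=g-F_{J'}y.
\]
Generically $\hat g\ne0$, because $\hat g\to g$ as $s\to\infty$. We can therefore choose $n-k+1$ additional modes with $\hat g\neq0$ and linearly independent vectors $\hat y$. The corresponding matrices $F_J-F_{J'}$ are linearly independent. Thus the affine hull of these $F_J$ has dimension $n-k$. It lies in $\mathcal F_k$, and each of its members $F$ satisfies $(A+BF)y_j=s_jy_j$ for $j\in J'$.

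This construction works for $(s_1,\dots,s_{k-1})$ in a nonempty open set. By (D2), the set of all $(s_1,\dots,s_{k-1},F)\in\R^{k-1}\times\mathcal F_k$ for which each $s_j$ is an eigenvalue of $A+BF$ has dimension at least $(k-1)+(n-k)$. Its projection to $\mathcal F_k$ has finite fibers, so $\dim\mathcal F_k\ge n-1$.

2) We claim that $y$ and $\Xi w$ are linearly independent for some mode. Otherwise $\Xi w=\rho y$ whenever $y\ne0$, with $\rho$ rational in the mode. If $\rho\equiv0$, then $S(sI-A)^{-1}B+C\equiv0$, which forces $\Xi=0$ by controllability. Hence $\rho\ne0$ at some mode. Since $\tr(S\Pi_J)=0$,
\[
\tr(CF_J)=\tr\bigl(V_J^\dagger(S+CF_J)V_J\bigr)=\sum_{j\in J}\rho(s_j,g_j).
\]
This sum is nonzero for $k$ generic modes near that mode, contradicting $C\in\mathcal C_k$. The claim follows.

Start from a mode with $y_1$ and $\Xi w_1$ independent. As $|J|+1\le n$, we can add modes so that $\Xi w_1$ and the $y_j$, $j\in J$, remain independent. This independence is generic, and it implies $L_Jy_1=(I-\Pi_J)\Xi w_1\ne0$.
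\end{proof}

\subsection{Dimension of the Uninformative Data}
After the first interval, a candidate $\Xi\in\mathcal N$ still has $n(n-1)/2+mn$ free parameters. Counting all of them would give a number of intervals that grows with $n$. We instead derive nonlinear equations from $\Xi\in\mathcal N$ that involve at most $mn-1$ parameters and still impose $n$ conditions on each further interval. We check these equations on \eqref{eq:test} one support at a time. This is similar in spirit to the use of principal minors in the multiplicative inverse eigenvalue problem \cite{Friedland}.

\begin{proposition}\label{prop:dim}
Let $T\ge2$. Fix $\xi_1\in\R^n$ and $Z_1\in\mathcal Z$ with $X_1\succ0$. The set of all $(\xi_i,Z_i)_{i=2}^T$ with $(\xi_i,Z_i)\in\mathcal V(\xi_{i-1})$ and $\mathcal N\ne\{0\}$ has dimension at most
\begin{equation}
(T-1)(d-n)+mn-1.\label{eq:bound}
\end{equation}
\end{proposition}
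\begin{proof}
\emph{Step 1: Normalization.} Pass to the state $X_1^{-1/2}x$ and the input $u-U_1X_1^{-1}x$. If $M$ is the matrix of this change of $(x,u)$, then $\xi$, $Z$, $\Theta$, and $\Xi$ become $X_1^{-1/2}\xi$, $MZX_1^{-1/2}$, $X_1^{-1/2}\Theta M^{-1}$, and $X_1^{-1/2}\Xi M^{-1}$. This preserves controllability, the constraints, and $\dim\mathcal N$. We may thus assume $X_1=I$ and $U_1=0$. Every $\Xi=[S\;\,C]\in\mathcal N$ then has a skew block $S$.

\emph{Step 2: Equations with few parameters.} Let $S$ be skew, $v\in\R^n$, and $a=Sv$. For every $Z\in\mathcal Z_\C$, the symmetry of $\Psi_\lambda$ and the identity $X\Psi_\lambda=\lambda\Psi_\lambda-I$ give
\begin{align}
\alpha(\lambda)&:=\tr(\Psi_\lambda\Xi Z)=\tr(\Psi_\lambda CU),\label{eq:alpha}\\
\beta(\lambda)&:=v^\top\Psi_\lambda\Xi Z\Psi_\lambda v
=v^\top\Psi_\lambda CU\Psi_\lambda v-v^\top\Psi_\lambda a.\label{eq:beta}
\end{align}
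Both functions vanish identically if $\Xi Z$ is skew. The first depends on $\Xi$ only through $C$, and the second only through $(a,C)$. After clearing denominators, $\alpha\equiv0$ and $\beta\equiv0$ are finite systems of polynomial equations in $(Z,a,C)$ that are homogeneous in $Z$.

For $Z=Z(c)$ with support $J$ and $1\le|J|\le n$, Lemma~\ref{lem:limit} gives $\Xi Z=(S+CF_J)X$ and
\begin{equation}
\lim_{\lambda\to0}\alpha(\lambda)=-\tr(CF_J),\quad
\lim_{\lambda\to0}\lambda\beta(\lambda)=-v^\top L_Jv.\label{eq:res}
\end{equation}
Since $L_J^2=0$, a nonzero $L_J$ is not skew. Given finitely many nonzero $L_J$, the vectors $v$ with $v^\top L_Jv\ne0$ for all of them therefore form a dense open set.

\emph{Step 3: Three cases.} Take a point of the set in question and a nonzero $\Xi=[S\;\,C]\in\mathcal N$. We construct a parameter $\pi$ and a set $\mathcal W_\pi\subseteq\mathcal Z$ that contains $Z_2,\dots,Z_T$ and satisfies
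\begin{equation}
\dim\{(\xi,Z)\in\mathcal V(\eta)\mid Z\in\mathcal W_\pi\}\le d-n\quad\text{for all }\eta.\label{eq:good}
\end{equation}

\emph{Case a: $C$ lies in no $\mathcal C_k$.} Scale $\Xi$ so that $\|C\|=1$. Let $\pi=C$, and define $\mathcal W_\pi$ by $\alpha\equiv0$. Choose $n$ admissible modes with $\tr(CF_J)\ne0$ for all nonempty $J$. By \eqref{eq:res}, $Z(c)$ satisfies $\alpha\equiv0$ only if $c=0$. Lemma~\ref{lem:test} with $e=0$ and $N=n$ gives \eqref{eq:good}. The parameter ranges over a sphere of dimension $mn-1$.

\emph{Case b: $C\neq0$ lies in some $\mathcal C_k$.} Again let $\|C\|=1$. By Lemma~\ref{lem:C}, there are $n$ admissible modes such that $\tr(CF_J)\ne0$ for $|J|=n$ and $L_J\ne0$ for $1\le|J|<n$. Choose a nonzero $v\in\mathbb Q^n$ with $v^\top L_Jv\ne0$ for the latter sets. Let $\pi=(a,C)$, and define $\mathcal W_\pi$ by $\alpha\equiv\beta\equiv0$. By \eqref{eq:res}, these equations exclude every nonempty support, and Lemma~\ref{lem:test} gives \eqref{eq:good}. The parameter satisfies $a^\top v=0$, $\|C\|=1$, and $C\in\bigcup_k\mathcal C_k$. For fixed $v$, it ranges over a set of dimension at most $(n-1)+(mn-n)=mn-1$.

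\emph{Case c: $C=0$.} Now $S\ne0$ commutes with each $X_i$. It preserves the eigenspaces of $X_i$ and, being skew, vanishes on those of dimension one. Hence each $X_i$ has a multiple eigenvalue. By Lemma~\ref{lem:C}, there are $n+1$ admissible modes with $L_J\neq0$ for $1\le|J|<n$. Choose $v\in\mathbb Q^n$ with $Sv\ne0$ and $v^\top L_Jv\ne0$ for these sets, and scale $\Xi$ so that $\|a\|=1$. Let $\pi=a$, and let $\mathcal W_\pi$ consist of all $Z$ such that
\begin{equation}
\beta\equiv0,\qquad\rank(X-\mu I)\le n-2\label{eq:casec}
\end{equation}
for some real $\mu$. These conditions are homogeneous in $(Z,\mu)$. Suppose that $(Z(c),0)$ satisfies them. Lemma~\ref{lem:limit} excludes supports of size $n$ and $n+1$, and \eqref{eq:res} excludes all other nonempty supports. Lemma~\ref{lem:test} with $e=1$ and $N=n+1$ gives \eqref{eq:good}. The parameter ranges over a set of dimension at most $n-1\le mn-1$.

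\emph{Step 4: Counting.} The modes were used only to verify \eqref{eq:good} and do not enter the definition of $\mathcal W_\pi$. Fix a case and, in Cases b and c, a rational $v$. The sets $\mathcal W_\pi$ then form a semialgebraic family. By (D2), the parameters that satisfy \eqref{eq:good} form a semialgebraic set $\mathcal P$, and $\dim\mathcal P\le mn-1$.

Consider all tuples $(\pi,(\xi_i,Z_i)_{i=2}^T)$ with $\pi\in\mathcal P$, $(\xi_i,Z_i)\in\mathcal V(\xi_{i-1})$, and $Z_i\in\mathcal W_\pi$. Applying (D2) and \eqref{eq:good} once for each $i$ bounds the dimension of this set by \eqref{eq:bound}. By Step 3, countably many projections of such sets cover the semialgebraic set in the statement. Fact (D1) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
Let $b_1,\dots,b_m$ be the columns of $B$. By controllability, there are integers $\kappa_j\ge0$ with sum $n$ such that the vectors $A^lb_j$, $l<\kappa_j$, form a basis. In this basis, $n$ columns of $\Theta$ are fixed unit vectors, and the other $m$ columns are the vectors $A^{\kappa_j}b_j$. Every choice of these $m$ columns gives a controllable pair. Together with $x_0$, they form a parameter $\theta\in\R^d$. Informativity is invariant under similarity, and there are countably many choices of $(n,\kappa)$. It therefore suffices to treat one of them.

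Let $\mathcal E$ be the set of all $(\theta,(\xi_i,Z_i)_{i=1}^T)$ with $(\xi_i,Z_i)\in\mathcal V(\xi_{i-1})$, where $\mathcal V$ and $\xi_0=x_0$ are given by $\theta$. Since $\Lambda$ is onto for each $\theta$, $\mathcal E$ is a smooth semialgebraic manifold of dimension $(T+1)d$. Let $\mathcal D\subseteq\mathcal E$ be defined by $X_1\succ0$ and $\mathcal N\ne\{0\}$. The triple $(\theta,\xi_1,Z_1)$ ranges over a set of dimension $2d$. Hence Proposition~\ref{prop:dim} and (D2) give
\begin{equation}
\dim\mathcal E-\dim\mathcal D\ge(T-1)n-mn+1\ge d+1.\label{eq:codim}
\end{equation}
The last inequality is the condition $T\ge2m+2$.

Let $\Phi:\R^d\times L^2\to\mathcal E$ be the smooth map that sends $(\theta,u)$ to $(\theta,(x(t_i),Z_i)_{i=1}^T)$. Its derivative is block triangular with respect to $\theta,u|_{\mathcal I_1},\dots,u|_{\mathcal I_T}$. If $u$ is rich, each diagonal block has rank $d$ by Lemma~\ref{lem:rich}, so the derivative is onto. By density, it remains onto when the input variations are restricted to $\operatorname{span}\{\varphi_1,\dots,\varphi_r\}$ for some $r$.

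Let $\mathcal B_r$ be the set of inputs for which there is a $\theta$ such that $\Phi(\theta,u)\in\mathcal D$ and this restricted derivative is onto. A rich input that is uninformative for some $\theta$ has $X_1\succ0$, so it belongs to some $\mathcal B_r$. The set $\mathcal B_r$ is Borel, being the projection of an $F_\sigma$ set along the $\sigma$-compact space $\R^d$.

Condition on $u'=\sum_{j>r}\gamma_j\varphi_j$, and consider the map
\[
(\theta,\gamma_1,\dots,\gamma_r)\mapsto\Phi\Bigl(\theta,\,u'+\sum_{j\le r}\gamma_j\varphi_j\Bigr)
\]
on the open subset of $\R^{d+r}$ where it is a submersion. By (D1) and \eqref{eq:codim}, the preimage of $\mathcal D$ is a finite union of submanifolds of dimension at most $r-1$. Its projection to $\R^r$ is a Lebesgue null set. By Fubini's theorem, $\mathcal B_r$ has probability zero. Since $u$ is almost surely rich, the union over $r$ proves the theorem.\hfill$\square$

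\begin{remark}
A universal signal $u^{\rm e}$ can also be applied in closed loop, as $u=-K_0x+u^{\rm e}$ with any $K_0$. The pair $(A-BK_0,B)$ is controllable, and replacing $u^{\rm e}$ by $u$ multiplies all $Z_i$ from the left by one invertible matrix.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
With fewer intervals, the optimal gain itself can remain undetermined.

\begin{definition}
An input \emph{fails at order $n$} if there are a controllable system of order $n$ and an initial state with the following property. For all $Q\succ0$ and $R\succ0$, some controllable system in $\Theta+\mathcal N$ has an optimal gain different from $K^*$.
\end{definition}

An input that fails at some order is not universal.

\begin{theorem}\label{th:lower}
Let $m\ge1$ and $\delta>0$.
\begin{enumerate}
\item If $T\le2m+1$, then all inputs in a nonempty open subset of $L^2$ fail at order one. In particular, \eqref{eq:random} fails with positive probability.
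\item If $T\le m+1$, then every input fails at every even order.
\item If $m$ is a power of two and $T\le2m-1$, then every input fails at order one.
\end{enumerate}
\end{theorem}
\begin{proof}
Removing intervals enlarges $\mathcal N$, so it suffices to treat the largest $T$ in each statement.

For $n=1$, it is enough to find a controllable system with $\mathcal N\ne\{0\}$. Indeed, \eqref{eq:care} gives $2P^*A={K^*}^\top RK^*-Q$ and $P^*B={K^*}^\top R$, with $P^*>0$. The gain therefore determines $\Theta$ up to a positive factor. A line in $\Theta+\mathcal N$ through $\Theta$ has infinitely many points outside this ray, and at most one of them is uncontrollable.

1) Let $T=2m+1$. Consider $\dot x=ax+b^\top u$ and $\Xi=[\sigma\;\,c^\top]$ with $b_1=c_1=1$. Then $\Xi\in\mathcal N$ means
\[
h_i:=\int_{\mathcal I_i}(\sigma x+c^\top u)x\,dt=0,\qquad i=1,\dots,2m+1.
\]
These are equations in the $2m+1$ unknowns $x_0$, $(\sigma,a)$, and $(c_j,b_j)$ for $j\ge2$. We construct a solution with a nonsingular Jacobian.

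Set $x_0=1$ and all other unknowns to zero. Choose a continuous piecewise linear $x$ with $x(t_i)=1$ for $i\le2m$ and $x(t_T)=-1$. For $j=1,\dots,m$, let $x\equiv1$ on $\mathcal I_{2j-1}$ and $x>1$ in the interior of $\mathcal I_{2j}$. Let $u_1=\dot x$. For $j\ge2$, let $u_j$ be the indicator function of $\mathcal I_{2j-1}\cup\mathcal I_{2j}$. Then $h_i=\int_{\mathcal I_i}\dot xx\,dt=0$.

The derivative of $h_i$ with respect to $x_0$ is $x(t_i)-x(t_{i-1})$, which is nonzero exactly for $i=T$. Put $z_1=x$ and $z_j=u_j$ for $j\ge2$. The derivative of $x$ with respect to the second unknown of the $j$th pair is $\int_0^tz_j\,d\tau$. For $i\le2m$, integration by parts shows that the derivatives of $h_i$ with respect to the $j$th pair are
\[
\int_{\mathcal I_i}z_jx\,dt\qquad\text{and}\qquad\int_{\mathcal I_i}z_j(1-x)\,dt.
\]
For $j\ge2$, they vanish unless $i\in\{2j-1,2j\}$. For every $j$, these two rows form a triangular $2\times2$ block with nonzero diagonal. Hence the Jacobian is nonsingular. The implicit function theorem gives a solution for every input near $u$ in $L^2$.

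2) Let $T=m+1$ and $\hat u_i(\lambda)=\int_{\mathcal I_i}e^{\lambda(t_i-t)}u(t)\,dt$ for $\lambda\in\C$. The solution of $\dot z=\lambda z+b^\top u$ with $z(0)=z_0$ satisfies $z(t_i)=z_0$ for $i\le m$ and $z(t_{m+1})=-z_0$ if
\begin{align*}
(e^{\lambda\delta}-1)z_0+\hat u_i(\lambda)^\top b&=0,\qquad i\le m,\\
(e^{\lambda\delta}+1)z_0+\hat u_{m+1}(\lambda)^\top b&=0.
\end{align*}
Every nonzero solution $(z_0,b)$ has $b\ne0$. The determinant $f(\lambda)$ of this linear system is entire of exponential type and real on the real axis. By the Riemann--Lebesgue lemma, it tends to zero along the imaginary axis. If $f$ had only finitely many zeros, Hadamard's factorization theorem would give $f(\lambda)=p(\lambda)e^{\rho\lambda}$ with a nonzero polynomial $p$ and real $\rho$. This contradicts the decay.

For even $n$, we can thus choose $n$ distinct zeros and corresponding solutions $(z_0,b)$, closed under conjugation. The resulting diagonal system is controllable by the Hautus test and is similar to a real system $(A,B)$. Its state satisfies $x(t_i)=\pm x_0$, so all $D_i$ vanish. Hence $(-A,-B)$ also satisfies \eqref{eq:data}, and no gain stabilizes both systems.

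3) Hopf's theorem \cite{Hopf} states the following. If a bilinear map $\R^p\times\R^q\to\R^T$ vanishes only when one argument does, then $\binom Tj$ is even for $T-p<j<q$. Let $T=2m-1$, $p=m+1$, and $q=m$. Since $m$ is a power of two, $\binom{2m-1}{m-1}$ is odd. With $x(t)=x_0+b^\top\int_0^tu\,d\tau$, the bilinear map
\[
((x_0,b),c)\mapsto\Bigl(\int_{\mathcal I_i}(c^\top u)x\,dt\Bigr)_{i=1}^T
\]
therefore vanishes at some $(x_0,b)\ne0$ and $c\ne0$. If $b\ne0$, then $[0\;\,c^\top]\in\mathcal N$ for the controllable system $\dot x=b^\top u$. If $b=0$, then $\int_{\mathcal I_i}c^\top u\,dt=0$ for all $i$. In that case the controllable system $\dot x=c^\top u$ has $D_i=0$ for all $i$, and again $[0\;\,c^\top]\in\mathcal N$.
\end{proof}

\section{Discussion}\label{sec:disc}
As in \cite{Giessler}, sample complexity here counts integration intervals. It does not measure the duration or bandwidth of the experiment, and an IRL interval stores more numbers than a CL interval. The lower bounds concern the information in \eqref{eq:data}. They do not apply to methods that also use the input waveform or other measurements. Like condition \eqref{eq:rank}, informativity determines $(A,B)$, so the completion \eqref{eq:complete} is an implicit identification step.

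Theorem~\ref{th:main} is an almost-sure statement and gives no finite test of universality for a particular signal. For systems and initial states in a compact set of controllable instances of fixed order, finitely parameterized inputs suffice. Under a universal input, the smallest singular value of $\Xi\mapsto(\Xi Z_i+Z_i^\top\Xi^\top)_i$ has a positive minimum on that set. By continuity, every sufficiently close approximation in $L^2$, such as a piecewise constant one, remains informative there. We do not bound this singular value, so the results give no noise tolerance that is uniform in the system.

The exactness of $2m+2$ refers to random inputs and to all orders at once, and its proof uses first-order systems. For a fixed order $n\ge2$, or for a specially designed input, a smaller number may suffice within the limits of Theorem~\ref{th:lower}.

\section{Conclusion}\label{sec:concl}
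For noise-free data and controllable systems, the number of IRL intervals need not grow with the state dimension, and informativity can be secured before the experiment. Almost every Gaussian input achieves this with $2m+2$ intervals for all systems and initial states simultaneously, and this is the least number for which the statement holds. Open problems are an explicit universal signal, the exact threshold at each fixed order $n\ge2$, and conditioning bounds for noisy data.

\appendix[Proof of Lemma~\ref{lem:rich}]
Fix an interval and an integer $q\ge1$. Choose nonzero smooth scalar functions $\psi_1,\dots,\psi_{mq}$ with disjoint compact supports in its interior. The functionals
\[
u\mapsto\int\psi_k^{(l)}u_j\,dt,\qquad k\le mq,\quad 0\le l<q,\quad j\le m,
\]
are linearly independent, because no $\psi_k$ solves a nontrivial homogeneous linear differential equation with constant coefficients. Since the $\varphi_j$ have dense span, these functionals have a nondegenerate joint Gaussian law. The square matrix that they form, with row index $k$ and column index $(l,j)$, is therefore almost surely nonsingular. A relation $p(\partial)^\top u=0$ with $p\ne0$ of degree less than $q$ would make it singular. Taking the union over $q$ and the intervals proves the first claim.

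Now let $u$ be rich. We work on one interval and drop the index $i$. Put $w=\left[\begin{smallmatrix}x\\u\end{smallmatrix}\right]$, $E=[I\;\,0]$, $\chi(s)=\det(sI-A)$, and
\[
W(s)=\begin{bmatrix}\adj(sI-A)B\\ \chi(s)I\end{bmatrix}.
\]
Then $\Theta W(s)=sEW(s)$, and \eqref{eq:sys} implies $\chi(\partial)w=W(\partial)u$. By richness, every polynomial matrix $p$ satisfies
\begin{equation}
p(\partial)w=0\quad\Longrightarrow\quad p(s)W(s)\equiv0.\label{eq:annih}
\end{equation}
If $Xv=0$, then $v^\top x\equiv0$. By \eqref{eq:annih} and controllability, $v=0$. Thus $X\succ0$.

By controllability, the variation of the final state can be chosen freely. It remains to show that variations with fixed endpoints produce all of $\ker\Lambda$. Consider the trajectories $\tilde w=W(\partial)\psi$, where $\psi$ is smooth, $\R^m$-valued, and compactly supported in the interior. The resulting variations of $Z$ lie in $\ker\Lambda$. Let the functional $h(Z)=\tr(HX)+2\tr(LU)$, with $H\in\mathbb S^n$ and $L\in\R^{n\times m}$, annihilate all of them. We show that $h$ vanishes on $\ker\Lambda$.

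With $\Omega=\left[\begin{smallmatrix}H&L\\L^\top&0\end{smallmatrix}\right]$, the hypothesis reads $\int\tilde w^\top\Omega w\,dt=0$ for all $\psi$, that is, $W(-\partial)^\top\Omega w=0$. By \eqref{eq:annih},
\begin{equation}
W(-s)^\top\Omega W(s)\equiv0.\label{eq:lossless}
\end{equation}
The remaining argument is the standard one for lossless quadratic forms, cf.\ \cite{QDF}. Choose $K$ such that $A_K=A-BK$ is Hurwitz, and let $P\in\mathbb S^n$ solve
\[
A_K^\top P+PA_K=H-LK-K^\top L^\top.
\]
The matrix $\Omega'=\Omega-\Theta^\top PE-E^\top P\Theta$ also satisfies \eqref{eq:lossless}. Its quadratic form is $2x^\top L'(u+Kx)$, where $L'=L-PB$. For all but finitely many $s$, the columns of $W(s)$ span the pairs $(x,u)$ with $x=(sI-A_K)^{-1}B(u+Kx)$. Therefore
\[
\Gamma(s)+\Gamma(-s)^\top\equiv0,\qquad\Gamma(s)=L'^\top(sI-A_K)^{-1}B.
\]
The two terms are strictly proper and have their poles in opposite open half-planes. Hence $\Gamma\equiv0$, and $L'=0$ by controllability. Thus $\Omega'=0$, which means $h(Z)=\tr(P\Lambda(Z))$. The derivative consequently has rank $n+mn=d$.\hfill$\square$

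\begin{thebibliography}{99}
\bibitem{Willems} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~54, 2005.
\bibitem{Shakouri} A.~Shakouri, H.~J. van Waarde, and M.~K. Camlibel, ``A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs,'' \emph{IEEE Control Syst. Lett.}, vol.~9, 2025.
\bibitem{Vrabie} D.~Vrabie, O.~Pastravanu, M.~Abu-Khalaf, and F.~L. Lewis, ``Adaptive optimal control for continuous-time linear systems based on policy iteration,'' \emph{Automatica}, vol.~45, 2009.
\bibitem{Jiang} Y.~Jiang and Z.-P. Jiang, ``Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics,'' \emph{Automatica}, vol.~48, 2012.
\bibitem{Bian} T.~Bian and Z.-P. Jiang, ``Value iteration and adaptive dynamic programming for data-driven adaptive optimal control design,'' \emph{Automatica}, vol.~71, 2016.
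\bibitem{Wu} J.~Wu, Y.~Zhu, and H.~Su, ``Data-driven critic-free policy iteration for continuous-time linear quadratic regulation,'' arXiv:2607.08204, 2026.
\bibitem{Karg} P.~Karg, F.~K\"opf, C.~A. Braun, and S.~Hohmann, ``Excitation for adaptive optimal control of nonlinear systems in differential games,'' arXiv:2105.02260, 2021.
\bibitem{DePersis} C.~De~Persis and P.~Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.
\bibitem{Lopez}V.~G. Lopez and M.~A. M\"uller, ``An efficient off-policy reinforcement learning algorithm for the continuous-time LQR problem,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2023.
\bibitem{Schmitz} P.~Schmitz, T.~Faulwasser, P.~Rapisarda, and K.~Worthmann, ``A continuous-time fundamental lemma and its application in data-driven optimal control,'' arXiv:2407.12179, 2024.
\bibitem{Wakaiki} M.~Wakaiki, ``Data-driven control of continuous-time systems: A synthesis-operator approach,'' arXiv:2511.21041, 2025.
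\bibitem{Giessler} A.~Gie{\ss}ler, F.~Th\"ommes, and S.~Hohmann, ``Data-driven continuous-time LQR: Linking reinforcement learning and behavioral system theory,'' arXiv:2604.27922, 2026.
\bibitem{Sussmann} H.~J. Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Math. Syst. Theory}, vol.~12, 1979.
\bibitem{Sontag} E.~D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, 2002.
\bibitem{Lopez2} V.~G. Lopez and M.~A. M\"uller, ``Data-based control of continuous-time linear systems with performance specifications,'' arXiv:2403.00424, 2024.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Dries} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
\bibitem{Hartshorne} R.~Hartshorne, \emph{Algebraic Geometry}. Springer, 1977.
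\bibitem{Waarde} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.
\bibitem{Rapisarda} P.~Rapisarda, M.~K. Camlibel, and H.~J. van Waarde, ``A persistency of excitation condition for continuous-time systems,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023.
\bibitem{Friedland} S.~Friedland, ``On inverse multiplicative eigenvalue problems for matrices,'' \emph{Linear Algebra Appl.}, vol.~12, 1975.
\bibitem{Hopf} H.~Hopf, ``Ein topologischer Beitrag zur reellen Algebra,'' \emph{Comment. Math. Helv.}, vol.~13, 1941.
\bibitem{QDF} J.~C. Willems and H.~L. Trentelman, ``On quadratic differential forms,'' \emph{SIAM J. Control Optim.}, vol.~36, 1998.
\end{thebibliography}

\end{document}
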